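# THE MINIMAX RATE FOR LOCATING THE MAXIMUM OF A QUASICONCAVE REGRESSION FUNCTION UNDER TWO-SIDED GRADIENT BOUNDS

Claude

*Autonomous unpublished manuscript*

In Section 1, the Kiefer–Wolfowitz problem is posed for quasiconcave functions of $r$ variables observed with bounded variance. The maximum point $\Theta$ lies in a known ball, and the norm of the gradient is at least $K_1\|x-\Theta\|$ and obeys an upper bound of power type with constant $K_2$. Section 2 gives a lower bound for all sequential methods, and Section 3 a method attaining it. Put $q=(2/3)^{r-1}$, and let $\kappa=K_2/K_1$ exceed a number depending on $r$. For large $n$, the minimax mean square error has exact order $n^{-1/(3-q)}$ if the gradient is merely bounded near $\Theta$, and $\kappa^{(1-q)/2}n^{-1/2}$ if its norm is at most $K_2\|x-\Theta\|$.

## 0. Introduction and summary

An unknown function $M(x)$ can be observed, with a random error, at points chosen one after another. The problem of KIEFER and WOLFOWITZ [1] is to find its maximum point $\Theta$. We denote by $b_n$ the mean square error after $n$ observations.

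In one variable, DUPAČ [2, Theorem 3] obtained $b_n=O(n^{-1/2})$ without assuming concavity or second derivatives. His $M$ is unimodal on a known interval, its derivative is bounded and stays away from zero outside each neighbourhood of $\Theta$, and near $\Theta$ the ratio $|M'(x)|/|x-\Theta|$ lies between two positive constants. We ask what conditions of this kind permit in several variables, and whether the upper bound on that ratio is needed.

Later work bearing on this question is of two kinds.

1° Smoothness is assumed. Optimal exponents were studied by CHEN [3] and by POLYAK and TSYBAKOV [4]; see [5] for smooth functions satisfying a lower bound on the gradient. These exponents do not depend on the dimension.

2° Shape is assumed instead. In one variable, unimodality can replace smoothness (COMBES and PROUTIÈRE [6]). For concave Lipschitz functions decreasing at least quadratically from their maximum, AGARWAL et al. [7] give the order $n^{-1/2}$, up to logarithms, in every dimension. Recent work [8], [9] concerns the factor depending on the dimension.

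The counterpart of unimodality in several variables is unimodality on every line, that is, quasiconcavity. The stochastic method of [10] for such functions requires observations of gradients. For observations of values, in the Lipschitz class considered below, the best earlier bounds known to us are the lower bound $n^{-1/2}$ and, up to logarithms, the upper bound $n^{-2/(r+4)}$ given by global search [11].

We determine the exact order under Assumptions (I)–(IV) of Section 1, provided $\kappa\ge128(2+\sqrt r)^2$. If the gradient is merely bounded near $\Theta$, the minimax order is $n^{-\alpha}$ with

$$\alpha=\frac1{3-(2/3)^{r-1}}=\frac12,\ \frac37,\ \frac9{23},\ \frac{27}{73},\ \dots\qquad(r=1,2,3,4,\dots).$$

Thus Dupač's linear upper bound on the derivative can be replaced by boundedness, without loss of order, in one variable and in no higher dimension. If the linear bound is kept, the order is $n^{-1/2}$, and we find the exact power of $\kappa$ in its coefficient. There are no logarithmic factors in either result.

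Our example consists of troughs of decreasing dimension, each hidden in the preceding one. It is related to the single hidden tube of RAJARAMAN and HAN [8]. Our method follows level sets by random sampling, an idea used with exact observations in [12], [13]. It also uses a tournament of the type found in [14], [15].

Throughout, $c$ and $C$ are positive constants depending only on $r$, unless stated otherwise. The closed unit ball is $B$, and $|S|$ is the volume of $S$ in the appropriate dimension. Two facts about a convex body $S\subset\mathbb R^r$ will be needed.

*John's theorem* [16]. Some affine image of $S$ lies between $B$ and $rB$. Consequently, if $S$ lies in an ellipsoid $E$ and $|S|\ge v|E|$, then $S$ contains a translate of $r^{-r}vE$.

*The Rogers–Shephard inequality* [17]. If $P$ is the orthogonal projection on a $j$-dimensional subspace $F$, then $|PS|\,|S\cap(x+F^\perp)|\le\binom rj|S|$ for every $x$.

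## 1. The Kiefer–Wolfowitz problem in several variables

Given the past, an observation at $x\in\mathbb R^r$ has a distribution $H(\cdot\mid x)$ with mean $M(x)$. A *method* chooses at most $n$ points, each depending on earlier observations and on independent randomization, and then gives an estimate $\hat x_n$. We put $b_n=E\|\hat x_n-\Theta\|^2$.

Let $\sigma>0$, $0<K_1\le K_2$ and $1\le\beta\le2$ be known.

*Assumption (I):* Every $H(\cdot\mid x)$ has variance at most $\sigma^2$.

*Assumption (II):* The function $M$ is continuous, attains its maximum at $\Theta\in B$, and is continuously differentiable outside $\Theta$. All sets $\{x:M(x)\ge y\}$ are convex.

*Assumption (III):* $\|\nabla M(x)\|\ge K_1\|x-\Theta\|$ for $x\ne\Theta$.

*Assumption (IV):* $\|\nabla M(x)\|\le K_2\max(\|x-\Theta\|^{\beta-1},\|x-\Theta\|)$ for $x\ne\Theta$.

For $r=1$ and $\beta=2$, these are the conditions of [2], imposed on the whole line. For $\beta=1$, the gradient is only required to be bounded near $\Theta$, and $M$ may have a corner there.

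Let $R_n$ be the infimum over methods of the supremum of $b_n$ under (I)–(IV). With $\kappa=K_2/K_1$ and $q=(2/3)^{r-1}$, define $\varepsilon_n$ by

$$N(\varepsilon_n)=n,\qquad N(\delta)=\frac{\sigma^2}{K_1^2\delta^4}\left(\kappa\delta^{\beta-2}\right)^{2(1-q)/\beta}.\tag{1}$$

Note that $\delta^4N(\delta)$ is nonincreasing. In the two extreme cases,

$$\varepsilon_n^2=\left(\frac{\sigma^2\kappa^{2-2q}}{K_1^2n}\right)^{1/(3-q)}\quad(\beta=1),\qquad \varepsilon_n^2=\frac{\sigma\,\kappa^{(1-q)/2}}{K_1\sqrt n}\quad(\beta=2).$$

Dividing the observations by $K_1$, we take $K_1=1$ in all proofs. Put $f=M(\Theta)-M$ and $S(y)=\{f\le y\}$. The following descent property holds for $\lambda,s>0$:

$$\|x-\Theta\|\ge\lambda+s\quad\Longrightarrow\quad\min_{\|z-x\|\le s}f(z)\le f(x)-\lambda s.\tag{2}$$

To see this, minimize $f(z)+\lambda\|z-x\|$ over the ball $x+sB$, as in Ekeland's principle [18]. An interior minimizer would satisfy $\|\nabla f(z)\|\le\lambda$, contrary to (III). So the minimizer is on the boundary, which gives (2).

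Taking $\lambda=s=\|x-\Theta\|/2$ in (2), and integrating (IV), we get

$$\tfrac14\|x-\Theta\|^2\le f(x)\le\kappa\max(\|x-\Theta\|^\beta,\|x-\Theta\|^2).\tag{3}$$

Hence $S(y)$ is a convex body for $y>0$. By (III), the sets $\{f=y\}$ have measure zero, so $|S(y)|$ increases continuously and strictly from $0$.

We also record the identity

$$2\left(\tfrac23\right)^{j-1}-\sum_{i=j+1}^r\left(\tfrac23\right)^{i-1}=2q\qquad(1\le j\le r).\tag{4}$$

## 2. A lower bound for arbitrary methods

**Theorem 1.** *Let $\kappa\ge\kappa_0=128(2+\sqrt r)^2$. Then:*

(a) *$R_n\ge c\min(1,\varepsilon_n^2)$ for every $n$.*

(b) *For every sequence of methods, one for each $n$, there is a single function $M$ satisfying (II)–(IV) such that, with normal errors of variance $\sigma^2$,*
$$\limsup_{n\to\infty}b_n/\varepsilon_n^2\ge c.$$

*Remark.* Let $r\ge2$ and $\beta<2$. By (b), no method achieves $b_n=O(n^{-1/2})$ for every $M$ in the class, even with a constant depending on $M$. Letting $\kappa\to\infty$ in (a) shows also that, for $r\ge2$, no uniformly consistent method exists if (IV) is omitted.

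*Proof.* 1° *A sequence of boxes.* For $0<\delta\le1$, put

$$w=(\kappa_0\delta^2/\kappa)^{1/\beta},\qquad a_j=w(\delta/w)^{(2/3)^{j-1}}.$$

Then $\delta=a_1\ge\dots\ge a_r\ge w$. By (4),

$$a_j^2\prod_{i>j}\frac w{a_i}=a_r^2=\delta^2(w/\delta)^{2-2q}\qquad(1\le j\le r).\tag{5}$$

Take positive numbers $\delta_k$ with $\delta_1\le1/(2\sqrt r)$ and $\delta_{k+1}\le w_k/4$, where $w_k$ and $a_{kj}$ correspond to $\delta=\delta_k$.

Let $\tau_1,\tau_2,\dots$ be random vectors, all of whose coordinates are independent. The coordinate $\tau_{k1}$ equals $\pm\delta_k$ with equal probabilities, and $\tau_{kj}$ is uniform on $[-a_{kj},a_{kj}]$ for $j\ge2$. Set

$$z_1=0,\qquad z_{k+1}=z_k+\tau_k,\qquad Q_k=z_k+\prod_{j=1}^r[-2a_{kj},2a_{kj}].$$

The boxes $Q_k$ decrease to a point $\Theta\in B$.

We join them into an increasing family of boxes $Q(u)$, $u>0$. Let $\chi$ be nondecreasing and continuously differentiable, with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, and $\chi'\le2$. Put $Q(u)=Q_1$ for $u\ge8\delta_1$. For $8\delta_{k+1}\le u\le8\delta_k$, let the $j$-th side of $Q(u)$ be the convex combination of the $j$-th sides of $Q_k$ and $Q_{k+1}$ in which the former has weight

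$$\chi\left(1-\frac{8\delta_k-u}{6a_{kj}}\right).$$

Each endpoint moves by at most $3a_{kj}$ during this passage. The endpoints are therefore continuously differentiable in $u$, with speed at most $1$.

2° *The regression function.* Put $L=(2+\sqrt r)^2/2$ and $\kappa'=\kappa/(4L)\ge64$. Define $\rho(u)>0$ by

$$u^2=\kappa'(\rho^\beta+\rho^2).$$

Then $\rho\le u$, $0<\rho'\le2\rho/u\le2$, and $\rho(8\delta_k)\le w_k$.

For $x\ne\Theta$, the function $\operatorname{dist}(x,Q(u))-\rho(u)$ decreases strictly in $u$, from $\|x-\Theta\|$ to $-\infty$. Let $u(x)$ be its zero, let $u(\Theta)=0$, and set

$$M(x)=-L\,u(x)^2.$$

The sets $\{x:u(x)\le u\}=Q(u)+\rho(u)B$ are convex. Writing $t=\|x-\Theta\|$ and $u=u(x)$, we have

$$\rho(u)\le t\le(1+\sqrt r)u.$$

In particular, $M$ is continuous at $\Theta$.

Where it is positive, $\operatorname{dist}(x,Q(u))$ is continuously differentiable in $(x,u)$. Its gradient in $x$ has norm $1$, and its derivative in $u$ lies in $[-\sqrt r,0]$. By the implicit function theorem, $u(x)$ is continuously differentiable outside $\Theta$, with

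$$\frac1{2+\sqrt r}\le\|\nabla u\|\le\frac1{\rho'(u)}.$$

It follows that

$$t\le\frac{2Lu}{2+\sqrt r}\le\|\nabla M\|\le\frac{2Lu}{\rho'(u)}=L\kappa'(\beta\rho^{\beta-1}+2\rho)\le\kappa\max(t^{\beta-1},t).$$

So (II)–(IV) hold for every value of the sequence $\tau$.

3° *The information in one observation.* Fix $k$ and $\tau_1,\dots,\tau_{k-1}$, and omit the index $k$ from $\delta,w,a_j$. The function

$$M_0=\min(M,-64L\delta^2)$$

does not depend on $\tau_k,\tau_{k+1},\dots$.

For a fixed $x$, let $J\ge1$ be the least index such that $|x_i-z_{k+1,i}|\le2w$ for all $i>J$. We claim that

$$0\le M(x)-M_0(x)\le96L\delta a_J.\tag{6}$$

For $J=1$, this follows from $M-M_0\le64L\delta^2$. Let $J>1$, and suppose that $u(x)\le8\delta-6a_J$. Then the $J$-th side of $Q(u(x))$ lies in that of $Q_{k+1}$. Hence $|x_J-z_{k+1,J}|\le2\delta_{k+1}+w\le2w$, contrary to the definition of $J$. Thus $u(x)>8\delta-6a_J$, which gives (6).

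For either value of $\tau_{k1}$, we have $P(J=j)\le\prod_{i>j}(2w/a_i)$. By (5) and (6), conditionally on $\tau_{k1}$ and uniformly in $x$,

$$E\,(M(x)-M_0(x))^2\le C\delta^4(w/\delta)^{2-2q}\le\frac{C\sigma^2}{N(\delta)}.\tag{7}$$

4° *Conclusion.* Let $P_0$ and $P_\tau$ be the laws of the whole experiment, with normal errors, under $M_0$ and $M$. If $X_1,\dots,X_n$ are the points of observation, the Kullback–Leibler divergence is

$$D(P_0\,\|\,P_\tau)=\frac1{2\sigma^2}\sum_{t=1}^nE_0\,(M(X_t)-M_0(X_t))^2.$$

The law $P_0$ does not depend on $\tau_k,\tau_{k+1},\dots$. By (7), there is thus a constant $c_1\le1$ such that, for $n\le c_1N(\delta)$, the mean of this divergence given $\tau_{k1}$ is at most $1/8$. By Pinsker's inequality, the mean total variation distance is then at most $1/4$.

Consider the event that the first coordinate of $\hat x_n$ is at least $z_{k1}$. Since $\Theta\in Q_{k+1}$, this event forces an error of at least $\delta/2$ when $\tau_{k1}=-\delta$. Its complement does so when $\tau_{k1}=\delta$. Their $P_0$-probabilities sum to $1$. Averaging over $\tau$, we obtain

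$$E\,P_\tau\left(\|\hat x_n-\Theta\|\ge\delta_k/2\right)\ge\tfrac14\qquad\text{whenever }n\le c_1N(\delta_k).\tag{8}$$

Statement (a) follows with $k=1$ and $\delta_1=\min(1/(2\sqrt r),\,c_1^{1/4}\varepsilon_n)$.

For (b), take $\delta_k=c_1^{1/4}\varepsilon_{n_k}$, with $n_k$ increasing fast enough to meet the conditions of 1°. By Fatou's lemma for bounded variables, there is a $\tau$ for which the probabilities in (8), with $n=n_k$, have upper limit at least $1/4$. ∎

## 3. A method of shrinking level sets

**Theorem 2.** *For all $n\ge n_0(r,\beta,K_1,K_2,\sigma)$ there is a method such that, whenever (I)–(IV) hold,*
$$b_n\le C\varepsilon_n^2.$$
*Consequently, if $\kappa\ge\kappa_0$, then $c\varepsilon_n^2\le R_n\le C\varepsilon_n^2$ for all sufficiently large $n$.*

*Remark.* The method uses the values of $n,\beta,K_1,K_2,\sigma$. It observes only in a ball whose radius depends on $r$. Assumption (IV) enters only through (3). The dependence of $c$ and $C$ on $r$ is not studied here.

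We say that an ellipsoid $E$ *$\gamma$-fits* if it contains a set $S(y)$ with $|S(y)|\ge\gamma|E|$. For $0<v\le\gamma$, we then define $y(v)$ by $|S(y(v))|=v|E|$. All these sets lie in $E$ and contain $\Theta$.

The first lemma limits how fast the volume can collapse as the level falls.

**Lemma 1.** *Let $E$ $\gamma$-fit and have semi-axes $a_r\le\dots\le a_1\le\bar a$. Let $0<v\le\gamma$, and put $w=(a_1^2/\kappa)^{1/\beta}$. There is a constant $c=c(r,v,\bar a)\in(0,1)$ such that, for every $j$, the numbers*

$$H_j=c\,a_1a_j,\qquad v_j=c\prod_{i>j}\frac w{a_i}$$

*satisfy $v_j<v$ and $y(v)-y(v_j)\ge H_j$.*

*Proof.* Constants in this proof may depend on $v$ and $\bar a$. The set $S=S(y(v))$ contains a translate of $\eta E$, where $\eta=r^{-r}v$. Let $x^*$ be a point of $S$ farthest from $\Theta$, at distance $R\ge\eta a_1$. The set

$$S^*=x^*+\tfrac18(S-x^*)\subset S$$

is at distance at least $3R/4$ from $\Theta$. Put $s=\eta a_j/16$ and $y'=y(v)-Rs/2$. By (2), $S^*\subset S(y')+sB$.

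Let $P$ be the projection on the span of the first $j$ axes of $E$, and let $E_0$ be $E$ centred at the origin. Then $PS^*$ contains a translate of $\frac\eta8PE_0$, while $sPB\subset\frac\eta{16}PE_0$. Subtracting support functions, we find that $PS(y')$ contains a translate of $\frac\eta{16}PE_0$.

In particular, $S(y')$ has a point at distance at least $\eta a_1/16$ from $\Theta$. The left side of (3) gives $y'\ge ca_1^2$, and the right side then gives $S(y')\supset\Theta+cwB$. By the Rogers–Shephard inequality,

$$|S(y')|\ge c\,a_1\cdots a_j\,w^{r-j}.$$

Since $y(v)-y'\ge\eta^2a_1a_j/32$, the lemma follows. ∎

**Lemma 2.** *Let $p$ points be given, where $p$ is a power of two, and let $h>0$, $0<\pi<1$. With at most $C(\pi)\,p(1+\sigma^2/h^2)$ observations, one can select a point whose value of $f$ exceeds the least of the $p$ values by at most $h$, with probability at least $1-\pi$.*

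*Proof.* Hold a knock-out tournament. In round $i\ge1$, observe each remaining point $\lceil432\,\sigma^22^{3i/4}/(\pi h^2)\rceil$ times, and decide the matches by sample means.

By Chebyshev's inequality, the best remaining point loses to one worse by more than $2^{-i/4}h/6$ with probability at most $2^{-i/4}\pi/6$. Now $\sum_{i\ge1}2^{-i/4}<6$, and round $i$ involves $2^{1-i}p$ points. Summing the losses, the probabilities and the costs gives the assertion. ∎

**Lemma 3.** *There is a constant $\gamma_0=\gamma_0(r)\in(0,1)$, and for each $\gamma\in(0,1]$ a number $v=v(r,\gamma)\in(0,\gamma]$, with the following property. Suppose that $E$ $\gamma$-fits, and that numbers $0<v'<v$ and $H>0$ with $y(v)-y(v')\ge H$ are known. For every $m\ge1$, at most*

$$\frac{Cm}{v'}\left(1+\frac{\sigma^2}{H^2}\right)\tag{9}$$

*observations in $E$ produce, with probability at least $1-e^{-m}$, an ellipsoid $E'$ such that $|E'|\le|E|/2$ and $E'$ $\gamma_0$-fits by means of a level set contained in $S(y(\gamma))$.*

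*Proof.* Let $A$ be the least power of two with $A\ge16(r+1)$. The constant $\gamma_0$ will be obtained in 3° from $r$ alone. Choose $k_0$ with $A^{-k_0}\le\min(\gamma,\gamma_0/2)$. Put $v=A^{-k_0-2}$, and $y_k=y(A^{-k})$ for $k\ge k_0$.

Let $k_1$ be the least integer with $A^{1-k_1}\le v'$. Then $A^{k_1}\le A^2/v'$ and $y_{k_0+2}-y_{k_1-1}\ge H$.

1° *Sampling low points.* For $k>k_0$, draw $A^k$ independent uniform points in $E$. Let $X(k,h)$ be the one selected by Lemma 2 with $\pi=1/A$. Since it is one of these points, its density is at most $A^k/|E|$. Moreover,

$$P\bigl(f(X(k,h))<y_{k+1}\bigr)\le\frac1A,\qquad P\bigl(f(X(k,h))>y_{k-1}+h\bigr)\le e^{-A}+\frac1A\le\frac2A.\tag{10}$$

2° *Finding a gap between levels.* For $k_0<k\le k_1$, put $h_k=\frac H{20}A^{(k-k_1)/4}$. The sum of these numbers is at most $H/10$.

Generate $X(k,h_k)$ and estimate $f$ there from $\lceil A\sigma^2/h_k^2\rceil$ new observations. The unknown additive constant $M(\Theta)$ does no harm, since only differences will be used. By (10), with probability at least $3/4$ the estimate lies in

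$$[\,y_{k+1}-h_k,\ y_{k-1}+2h_k\,].\tag{11}$$

Let $\zeta_k$ be a median of $\lceil8(m+2+k_1-k)\rceil$ independent such estimates. By Hoeffding's inequality, all the $\zeta_k$ lie in their intervals (11), except with probability at most $e^{-m}/2$. In that case,

$$\zeta_{k_0+1}-\zeta_{k_1}\ge\tfrac{17}{20}H>4\sum_k h_k.$$

We can therefore select an index $k$ with $\zeta_k-\zeta_{k+1}\ge4h_{k+1}$. By (11), it satisfies

$$y_{k-1}-y_{k+2}\ge h_{k+1}.\tag{12}$$

3° *Recovering a level set.* Put $S=S(y_{k-1})$. By (10) and (12), the point $X(k+3,h_{k+1})$ belongs to $S$ with probability at least $1-2/A$. Its density is at most $A^4/|S|$.

Let $T$ be the simplex spanned by $r+1$ independent such points. Call $T$ *good* if $T\subset S$ and $|T|\ge s|S|$. The first condition fails with probability at most $1/8$. The probability that the first holds and the second fails is at most $A^{4(r+1)}$ times the corresponding probability for uniform points of $S$. By affine invariance and John's theorem, the latter tends to zero with $s$, uniformly in $S$. So we can fix $s=s(r)\in(0,1)$ such that $T$ is good with probability at least $3/4$.

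Let $T[\lambda]$ be the set of points whose barycentric coordinates with respect to $T$ are all at most $\lambda$ in absolute value. These absolute values are ratios of volumes of simplices. Hence $S\subset T[1/s]$ for every good $T$.

Generate $\lceil8(m+1)\rceil$ independent simplices. Except with probability at most $e^{-m}/2$, more than half are good. Select a simplex $T$ such that

$$T\subset T'[1/s]\quad\text{and}\quad T'\subset T[1/s]$$

for more than half of the simplices $T'$. Every good simplex qualifies, and the selected one is related in this way to some good $T'$. Therefore

$$|T|\le C|S|,\qquad S\subset T[(r+1)/s^2].$$

Let $E'$ be the ellipsoid of least volume containing the last set. Then $S\subset E'$ and $|E'|\le|S|/\gamma_0$, with $\gamma_0$ depending only on $r$. Since $|S|\le A^{-k_0}|E|$, we have $S\subset S(y(\gamma))$ and $|E'|\le|E|/2$.

Finally, $A^k/h_k^2=400A^{k_1}A^{(k-k_1)/2}/H^2$. Summing the costs of 2° and 3° gives (9). This count holds whether or not $E$ fits. ∎

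*Proof of Theorem 2.* 1° *The cost of one step.* Given $E$, we apply Lemma 3 with $(v',H)=(v_j,H_j)$ from Lemma 1, choosing $j$ as follows. Put $\nu_j=a_j/w$, and

$$d_j=\log_2\nu_j-\left(\tfrac23\right)^{j-1}\log_2\nu_1,\qquad D=\sum_jd_j,\qquad e_j=\sum_{i>j}d_i-2d_j.$$

Thus $d_1=0$ and $e_1=D$. By (4),

$$\nu_j^{-2}\prod_{i>j}\nu_i=\nu_1^{-2q}\,2^{e_j}.$$

Define weights by $\mu_1=q$ and $\mu_i=\frac12\sum_{j<i}\mu_j$ for $i\ge2$. They sum to $1$, and $\sum_j\mu_je_j=0$. It follows that $\min_je_j\le-q|D|$. Indeed, for $D\le0$ take $j=1$, and for $D>0$ use $\sum_{j\ge2}\mu_je_j=-qD$.

Choose $j$ attaining this minimum. We have $H_j\le a_1^2$ and $\nu_1=(\kappa a_1^{\beta-2})^{1/\beta}$. When $\gamma=\gamma_0$ and $\bar a$ depends only on $r$, the cost (9) is therefore at most

$$Cm\,\frac{\sigma^2+a_1^4}{a_1^4}\,\nu_1^{2-2q}\,2^{-q|D|}=Cm\left(1+\frac{a_1^4}{\sigma^2}\right)N(a_1)\,2^{-q|D|}.\tag{13}$$

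2° *The method.* Let $\delta>0$ be small, and put $\bar a=2r^r/\gamma_0$. By (3),

$$\Theta+(4\kappa)^{-1}B\subset S(\tfrac14)\subset\Theta+B.$$

Hence $2B$ fits with $\gamma=(8\kappa)^{-r}$. Make a first step from $2B$, with $m=2\log(1/\delta)$. Its cost is $O(\log(1/\delta))$, with a constant that may depend on $r,\kappa,\sigma$.

Continue with $\gamma=\gamma_0$ until $a_1\le\delta$. In a step starting from an ellipsoid with

$$i=\lfloor\log_2(a_1/\delta)\rfloor,\qquad l=\lfloor D\rfloor,$$

use $m=1+2i+|l|$.

Stop also if a step cannot be carried out as described. Likewise, discard the new ellipsoid and stop if its volume has not been halved, if $a_1>\bar a$, or if it misses the intersection of its predecessors. The estimate is the point of least norm in the intersection of $2B$ and all retained ellipsoids.

None of these early stops occurs while the steps succeed. For then every ellipsoid contains $\Theta$ and fits by means of a subset of $S(1/4)$, so that $a_1\le\bar a$ by John's theorem.

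3° *The total cost.* A pair $(i,l)$ determines $|E|$ up to a factor $C$. Since the volume is halved at each step, each pair occurs at most $C$ times. Also $N(a_1)\le(\delta/a_1)^4N(\delta)$. By (13), the number of observations after the first step is always at most

$$CN(\delta)\sum_{0\le i\le\log_2(\bar a/\delta)}\ \sum_{l\in\mathbb Z}(1+2i+|l|)\,2^{-q|l|}\left(16^{-i}+\frac{\delta^4}{\sigma^2}\right).$$

For sufficiently small $\delta$, the whole method thus uses at most $C_1N(\delta)$ observations, where $C_1\ge1$ depends only on $r$.

4° *The error.* If all steps succeed, the error is at most $2\delta$. The first step fails with probability at most $\delta^2$, and the error is then at most $4$. If the first failure occurs in a later step with indices $(i,l)$, both $\Theta$ and the estimate lie in the ellipsoid from which that step started. The error is then at most $2^{i+2}\delta$. Hence the mean square error is at most

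$$20\delta^2+C\delta^2\sum_{i\ge0}\sum_{l\in\mathbb Z}4^ie^{-2i-|l|}\le C\delta^2.$$

Take $\delta=C_1^{1/4}\varepsilon_n$. Then $C_1N(\delta)\le n$, and $\delta$ is small enough when $n\ge n_0$. The last assertion of the theorem follows from Theorem 1(a). ∎
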